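\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,booktabs}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\BigO}{\mathcal{O}}
\newcommand{\BigOT}{\tilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\bar{\ell}}
\newcommand{\slack}{\mathrm{sl}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vol}{\mathrm{vol}}

\title{Optimal Transport with an Almost-Linear Number of\\ Nearest Neighbor Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost matrix of a transportation problem is rarely written down. Usually it is given by a formula, and the formula often supports fast weighted nearest neighbor search. Lahn, Mulchandani and Raghvendra [NeurIPS '19] showed that $\BigOT(nC/\delta)$ nearest neighbor operations suffice to approximate optimal transport within an additive error $\delta$, where $C$ is the largest cost. For exact solutions, the known efficient methods need about $n^{3/2}$ operations with unit masses and about $n^2$ with general masses.
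We present a deterministic algorithm that uses $n(nC/\delta)^{o(1)}$ nearest neighbor operations, and the same amount of additional time, for every cost function. On polynomially bounded integer data it computes an optimal plan with $n^{1+o(1)}$ operations. Thus optimal transport costs little more than one nearest neighbor operation per point. For such data we obtain exact algorithms that take $n^{2+o(1)}$ time and only $n^{1+o(1)}$ memory for arbitrary costs, an almost optimal $n^{3/2+o(1)}$ time on a quantum computer, and $n^{1+o(1)}$ time for bottleneck matching in the plane.
\end{abstract}

\section{Introduction}
An instance of the transportation problem consists of a set $A$ of nodes with demands $d_a\ge0$, a set $B$ of nodes with supplies $s_b\ge0$, and a cost $c(a,b)\in[0,C]$ for every pair $(a,b)\in A\times B$. Let $n=|A|+|B|$, and suppose that the total supply $U$ does not exceed the total demand. A \emph{maximum transport plan} $\sigma:A\times B\to\mathbb{R}_{\ge0}$ ships all the supply without exceeding any demand. Its cost is $w(\sigma)=\sum\sigma(a,b)c(a,b)$, and $\OPT$ denotes the least possible cost. Following Lahn, Mulchandani and Raghvendra~\cite{LMR}, we call $\sigma$ \emph{$\delta$-close} if $w(\sigma)\le\OPT+U\delta$.

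To beat $n^2$ time, an algorithm must avoid looking at most pairs. The standard tool for this is a \emph{dynamic weighted nearest neighbor structure}. It stores an initially empty subset of $A$, or of $B$, with a real weight $\omega(v)$ on each point. It supports insertions and deletions, and given a point $u$ of the other side it returns a stored point $v$ minimizing $c(u,v)+\omega(v)$. Let $\Phi(n)\ge1$ bound the amortized time of these operations and the time to evaluate one cost. We ask how many such operations an efficient algorithm for optimal transport needs.

{\bf Related work:} Vaidya~\cite{Vaidya89} introduced weighted nearest neighbor search into the Hungarian method, and Agarwal, Efrat and Sharir~\cite{AES} obtained $\BigOT(n^2\Phi(n))$ time for unit masses. Sharathkumar and Agarwal~\cite{SA} did the same for Gabow--Tarjan scaling, which gives about $n^{3/2}$ operations for unit masses. For general masses, Agarwal et al.~\cite{AFPVX} gave an exact $\BigOT(n^2)$ time algorithm in the plane. The algorithm of~\cite{LMR} is near-linear in $n$, but it pays $\BigOT(n)$ operations in each of its $\BigO(C/\delta)$ phases. Table~\ref{tab} lists these bounds.

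When the cost matrix is explicit, the minimum-cost flow algorithms of~\cite{CKLPPS,Det} reach high precision in $n^{2+o(1)}$ time. They become subquadratic when the costs can be encoded exactly in a sparse network, as happens on grids~\cite{JP} and in bottleneck problems~\cite{CCCK}. Such encodings depend on the particular cost function. So do the known fast multiplicative approximations in fixed dimension~\cite{FL,LR}, whose running times are polynomial in the inverse error. Beretta et al.~\cite{BCJW} reduced approximate high-dimensional Earth Mover's distance to approximate closest pair, with a loss in the exponent. Finally, Blikstad et al.~\cite{BBEMN} showed that $\BigOT(n)$ suitably chosen edges determine an optimal matching. Their cutting plane method may change all $n$ dual weights before it finds each edge, so it does not give a subquadratic algorithm in our setting.

\begin{table}[h]
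\centering
\caption{Time to compute a $\delta$-close transport plan for an arbitrary cost function.}
\label{tab}
\begin{tabular}{lll}\toprule
\textbf{Algorithm}&\textbf{Masses}&\textbf{Time Complexity}\\\midrule
Agarwal, Efrat, Sharir~\cite{AES}&unit&$\BigOT(n^2\Phi(n))$\\
Sharathkumar, Agarwal~\cite{SA}&integer&$\BigOT((n\sqrt U+U\log U)\,\Phi(n)\log(C/\delta))$\\
Lahn et al.~\cite{LMR}&any&$\BigOT(n(C/\delta)\Phi(n)+n(C/\delta)^2)$\\
Chen et al.~\cite{CKLPPS} (explicit matrix)&any&$n^{2+o(1)}\log^{\BigO(1)}(C/\delta)$\\
\textbf{Our Result}&any&$n(nC/\delta)^{o(1)}\Phi(n)$\\\bottomrule
\end{tabular}
\end{table}

{\bf Our results and approach:} We prove the following.

\begin{theorem}\label{thm}
For every $0<\delta\le C$, a $\delta$-close transport plan can be computed deterministically with $n(nC/\delta)^{o(1)}$ nearest neighbor operations and cost evaluations, and $n(nC/\delta)^{o(1)}$ additional time. If the costs, supplies and demands are integers bounded by $n^{\BigO(1)}$, an optimal plan can be computed in $n^{1+o(1)}\Phi(n)$ time.
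\end{theorem}

Arithmetic operations are counted at unit cost. No metric, geometric or algebraic property of $c$ is assumed.

The obstacle is that a nearest neighbor structure must be told the dual weights, and known algorithms change these weights far more than $n^{1+o(1)}$ times. We therefore never store them. We run a barrier method on a sparse, changing set of arcs. At each of a few scales, we group the pairs of small slack into \emph{blocks}, and each block is held together by an expander made of our arcs. Within a block we keep \emph{labels}, which approximate the dual weights up to a common shift. A shift of the whole block costs nothing. Any other large change disturbs many arcs of the expander, and the barrier method pays for this. The labels at one scale are then used to find the pairs of small slack at the next finer scale.

Two further ideas bound the total work. The first is a combinatorial structure (Lemma~\ref{lem:cover}) that maintains the blocks. It asks for only subpolynomially many new arcs per vertex and per arc that it is forced to give up. The second is a gap between two thresholds. An arc is added only when its slack is tiny, and it is forced out only when its slack has become much larger. Each forced removal then lowers a potential by enough to pay for all the additions that it causes (Lemma~\ref{lem:reroute}).

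{\bf Comparison with earlier algorithms:} As in~\cite{SA,LMR}, the nearest neighbor structure is used only to find pairs of small slack. Those algorithms rebuild it in every phase, whereas we update single entries. The barrier is minimized by the $\ell_1$ interior point method of~\cite{CKLPPS}, using the data structure of~\cite{CKLMP}. Adding and dropping barrier terms comes from cutting plane methods~\cite{AV,Vaidya96}. The rule that joins a vertex to a cluster by one edge comes from the spanners of Baswana and Sen~\cite{BS}. We also use dynamic shortest paths~\cite{KMP}, expander decomposition~\cite{CGLNPS,LS} and expander pruning~\cite{SW}, each of which is stated where it is needed.

{\bf Extensions:} In Section~\ref{sec:ext} we apply Theorem~\ref{thm} to low-memory, quantum and geometric computation.

\subsection{Normalizing the instance}
If the total demand exceeds $U$, we cap every demand at $U$ and add a dummy supply node of cost $0$ that balances the instance. A heap of weights, kept next to each nearest neighbor structure, handles the dummy. The total mass is now at most $nU$. We rescale so that the total mass is $1$ and all costs lie in $[0,1]$. It then suffices to achieve additive error $n/N$ for an integer $N\ge n$ with $N=(nC/\delta)^{\BigO(1)}$.

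We may assume that $N$ exceeds a large constant and that $\log N\le\log^2n$. Otherwise $n=N^{o(1)}$, and a strongly polynomial algorithm~\cite{Orlin} is fast enough. Put $\lambda=\lceil2\log_2N\rceil$.

We add a \emph{root} $o$ with no supply or demand, and we work with networks that have two kinds of arcs. A \emph{pair arc} goes from some $b\in B$ to some $a\in A$ and has cost $c(a,b)$. A \emph{root arc} goes from $o$ to another node, or back, and has cost $1$. Parallel arcs are allowed. A \emph{flow} $x$ always has positive values and meets all supplies and demands exactly. The next lemma is proved in the supplement.

\begin{lemma}\label{lem:root}
Any flow $x$ can be converted, in time linear in the size of the network, into a maximum transport plan of cost at most $\sum_ec_ex_e$. In particular, $\sum_ec_ex_e\ge\OPT$.
\end{lemma}

\section{Algorithm for the normalized instance}

\paragraph{Definitions and notations:} We use parameters $\Lambda\ge28$ and $\alpha\le1/(5\Lambda)$, where both $\Lambda$ and $1/\alpha$ are $N^{o(1)}$. They are fixed in~\eqref{eq:par}. A further parameter $\mu\in[N^{-2},1]$ decreases during the algorithm. Every arc $e$ has a fixed \emph{radius} $r_e\in(0,\Lambda]$ and a \emph{length} $\ell_e=\mu/x_e$. The \emph{potential} of the flow is
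\begin{equation}\label{eq:psi}
\Psi=\frac1\mu\Big(\sum_e(c_e+r_e)x_e-\OPT\Big)+\sum_e\Big(\ln\frac{\ell_e}{r_e}-1\Big).
\end{equation}
Since $r_ex_e/\mu=r_e/\ell_e$ and $z-1-\ln z\ge0$ for $z>0$, we have $\Psi\ge(\sum_ec_ex_e-\OPT)/\mu\ge0$. The root arcs therefore carry at most $1+\mu\Psi$ in total, and so $x_e\le2+\mu\Psi$ for every arc. Hence
\begin{equation}\label{eq:minlen}
\ell_e\ge1/(3N^2)\quad\text{for every arc, whenever }\Psi\le N^2 .
\end{equation}
If $x_e$ changes by $\Delta_e$ with $\ell_e|\Delta_e|\le\mu/2$, then the terms of~\eqref{eq:psi} that belong to $e$ increase by at most
\begin{equation}\label{eq:taylor}
(c_e+r_e-\ell_e)\Delta_e/\mu+(\ell_e\Delta_e/\mu)^2 .
\end{equation}

Each arc also has a \emph{stored length} $\lb_e$, which is set to $\ell_e$ whenever the arc is \emph{refreshed}. Let $g_e=c_e+r_e-\lb_e$. For dual weights $y$ on the nodes, the \emph{slack} of an arc $e$ from $u$ to $v$ is $\slack(e)=c_e+y(u)-y(v)$. Likewise $\slack(a,b)=c(a,b)+y(b)-y(a)$ for every pair. The flow is \emph{centered} if there is some $y$, called a \emph{witness}, such that every arc $e$ from $u$ to $v$ satisfies
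\begin{equation}\label{eq:centered}
|\ell_e-\lb_e|\le\alpha\lb_e
\qquad\text{and}\qquad
|g_e-(y(v)-y(u))|=|\slack(e)+r_e-\lb_e|\le\alpha\lb_e .
\end{equation}
Witnesses appear only in the analysis. The next three lemmas are proved in the supplement.

\begin{lemma}\label{lem:center}
Suppose that $\Psi\le N^2$ and that at most $N^2$ arcs are ever created. There is an $\eps=N^{-o(1)}$ such that the flow can be centered, on request, by a sequence of \emph{moves} that each lower $\Psi$ by at least $\eps^2$. The amortized time and number of refreshes are $N^{o(1)}$ per move, and $N^{o(1)}$ per arc that is added, removed, read or changed between requests.
\end{lemma}

A \emph{block} is a set of pairs of the form $A'\times B'$. The occurrence of a vertex in a block is an \emph{entry}. A \emph{cover} is a data structure that keeps a set of \emph{present} vertices, a set of \emph{live} pair arcs, and a partition of all pairs of present vertices into blocks. Each block, with its pairs, is either \emph{open} or \emph{closed}. The cover accepts four requests: the \emph{arrival} of a vertex, the \emph{departure} of a vertex, the \emph{insertion} of a new live arc for an open pair, and the \emph{expiry} of a live arc. It may also \emph{retire} live arcs on its own. Expired and retired arcs are no longer live. A vertex that arrives for a second time is treated as a new vertex.

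\begin{lemma}\label{lem:cover}
Let $\kappa=2^{\lceil\lambda^{0.7}\rceil}$. There is a deterministic cover with the following properties after any sequence of requests that contains $J<2^{\lambda-1}$ arrivals and $E$ expiries.
\begin{itemize}
\item[(a)] At most $\kappa(J+E)$ insertions have been made and at most $\kappa(J+E)$ entries have been created. The time spent is $(J+E)N^{o(1)}$.
\item[(b)] There are at most $\kappa J$ live arcs. The closed blocks that now exist have received at most $\kappa J$ entries in total since they were created.
\item[(c)] The two vertices of a closed pair are joined by a path of at most $\kappa$ live arcs, ignoring directions.
\item[(d)] Every entry $v$ of an open block has a fixed \emph{anchor}. This is either $v$ itself or a present vertex joined to $v$ by a designated live arc. Each vertex and each arc serves at most $\kappa$ entries in this way at any time.
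\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:labels}
Suppose that the arcs of this cover have radius $r$ and that $\kappa\alpha\le1$. Whenever the flow is centered and all live arcs of the cover have $\lb_e\le2r$, we can on request update labels $\pi$ on the entries of the closed blocks so that
\[|(\pi(u)-\pi(v))-(y(u)-y(v))|\le\kappa\alpha r\]
for every witness $y$ and all entries $u,v$ of a common closed block. If the arcs of the cover are refreshed $F$ times, the total time and the number of label changes are $(J+E+F)N^{o(1)}$.
\end{lemma}

To find the paths promised by (c), we use the following result of Kyng, Meierhans and Probst Gutenberg~\cite{KMP}. In an undirected graph of size $m$ under edge insertions and deletions, a deterministic data structure with update time $m^{o(1)}$ reports $m^{o(1)}$-approximate shortest paths in time $m^{o(1)}$ per edge of the path. Our graphs have size at most $N^2$. So there is an integer $H$ with $\kappa\le H=N^{o(1)}$ such that the reported path has at most $H$ edges whenever the distance is at most $\kappa$. We set
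\begin{equation}\label{eq:par}
\begin{gathered}
S=\lceil\lambda^{0.15}\rceil,\qquad \rho=2^{\lceil2\lambda/S\rceil},\qquad \kappa_*=S\kappa^S,\qquad \Lambda=28\kappa_*,\\
G=4\Lambda\rho,\qquad K=32G^2H\Lambda,\qquad \alpha=1/(8GH\Lambda).
\end{gathered}
\end{equation}
The numbers $S,\rho,\kappa_*,\Lambda,G,K$ and $1/\alpha$ are all $N^{o(1)}$. For $0\le j\le S$, the \emph{threshold} of scale $j$ is $R_j=\rho^{-j}$. Note that $R_S\le N^{-4}$.

A \emph{tower} consists of the scales $0,\dots,S$. Scale $0$ has the single closed block $A\times B$. It also has two permanent root arcs of radius $1$ at every vertex, one in each direction. For $j\ge1$, every closed block of scale $j-1$ has its own cover, whose present vertices are the entries of that block. The arcs and blocks of this cover belong to scale $j$, and these arcs have radius $r_j=\Lambda R_j$. When a closed block disappears, all covers below it are destroyed and their arcs are retired. Each scale $j\ge1$ keeps the shortest path structure on its live arcs.

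\subsection{The algorithm}
The algorithm keeps $K$ separate towers, and the network is the disjoint union of their arcs. A retired arc stays in the network until rule (U2) removes it. Initially $\mu=1$ and there are only root arcs. Each of them carries one unit, and the root arcs of the first tower also carry the supplies to the demands. The algorithm runs in \emph{phases}. A phase alternates between two steps until the second step finds nothing to do. Then $\mu$ is halved and all arcs are refreshed. The last phase is the one with $N^{-2}\le\mu<2N^{-2}$. After it, we output the plan given by Lemma~\ref{lem:root}.

{\bf First step (centering):} Center the flow by Lemma~\ref{lem:center}.

{\bf Second step (inspection):} For $j=1,\dots,S$, try the following rules in order, each in all towers. Return to the first step as soon as one arc has been added or removed.
\begin{itemize}
\item[\bf(U1)] If a live arc of scale $j$ has $\lb_e>2r_j$, remove it from the network and report its expiry to its cover.
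\item[\bf(U2)] If a retired arc of scale $j$ has $\lb_e\ge(1-1/\Lambda)r_j$, remove it from the network.
\item[\bf(U3)] If \textsc{Search} finds an open pair of scale $j$, add an arc of radius $r_j$ for this pair to the network and insert it into the cover in which the pair was found.
\end{itemize}
Arcs are added and removed by \textsc{Reroute}.

{\bf Search procedure:} First update the labels of the closed blocks of scale $j-1$. For $j\ge2$ this is done by Lemma~\ref{lem:labels}. At scale $0$, the label of $v$ is $g_e$ for the tower's root arc $e$ from $o$ to $v$. Next, label each entry of an open block of scale $j$. It receives the label of its anchor in the parent block. If the anchor is attached by an arc $e$, we add $g_e$ when the entry is the head of $e$ and subtract $g_e$ when it is the tail. The \emph{estimated slack} of an open pair is $c(a,b)+\pi(b)-\pi(a)$.

Each open block stores its two sides in nearest neighbor structures, with weights $\pi(b)$ and $-\pi(a)$. An entry becomes \emph{dirty} when it is created or relabeled. While there is a dirty entry, we query the opposite side of its block with it. If the best estimated slack is at most $\frac32R_j$, we return that pair. Otherwise the entry becomes clean. Of any two clean entries on opposite sides of a block, the one cleaned later was tested against the other with the current labels. So if \textsc{Search} returns nothing, every open pair has estimated slack greater than $\frac32R_j$.

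{\bf Reroute procedure:} Let $e$ be the arc of scale $j$, from $b$ to $a$, that is to be added or removed. A new arc gets $x_e=\mu/r_j$, so that $\lb_e=r_j$. Let $i$ be the largest index in $\{1,\dots,j-1\}$ with $R_i\ge2\lb_e$, and let $i=0$ if there is none. In each tower, obtain a simple path between $a$ and $b$ from the shortest path structure of scale $i$. For $i=0$, use the path through the root. When adding $e$, send $x_e/K$ from $a$ to $b$ along each of the $K$ paths. When removing $e$, send $x_e/K$ from $b$ to $a$ along each. Sending flow against an arc lowers its value. All affected arcs are refreshed.

{\bf Invariants:} Suppose that the inspection has passed the scales $1,\dots,j$ without changing the network, where $j\ge0$, and let $y$ be any witness. Then the following hold in every tower.
{\bf(I1):} All live arcs of scale $j$ (the root arcs, if $j=0$) have $\lb_e\le2\Lambda R_j$.
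{\bf(I2):} Every pair with $\slack(a,b)\le R_j$ lies in a closed block of scale $j$.

For $j\ge1$, (I1) holds because (U1) did not apply. For $j=0$, the slacks of two opposite root arcs sum to $2$. By~\eqref{eq:centered}, their stored lengths sum to at most $4/(1-\alpha)\le5$. This also shows that label differences at scale $0$ have error at most $10\alpha\le\kappa\alpha\Lambda R_0$.

We prove (I2) by induction, the case $j=0$ being trivial. When \textsc{Search} runs at scale $j$, rule (U1) applies at neither scale $j-1$ nor scale $j$. By Lemma~\ref{lem:labels} and~\eqref{eq:centered}, an estimated slack then differs from the true slack by at most
\begin{equation}\label{eq:err}
\kappa\alpha\Lambda R_{j-1}+4\alpha r_j=\alpha\Lambda(\kappa\rho+4)R_j\le R_j/2 .
\end{equation}
A pair with slack at most $R_j$ lies in a closed block of scale $j-1$, so both of its vertices are present in the cover of that block. If the pair were open there, its estimated slack would be at most $\frac32R_j$ and (U3) would have applied.

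{\bf Correctness:} We first determine how the three rules affect the potential.

\begin{lemma}\label{lem:reroute}
\textsc{Reroute} keeps all flow values positive. Rule (U1) lowers $\Psi$ by at least $1/2$. Rule (U2) raises it by at most $4/\Lambda$, and rule (U3) by at most $3/\Lambda$.
\end{lemma}
\begin{proof}
Fix a witness $y$. For (U3), the bound~\eqref{eq:err} gives $\slack(e)\le2R_j$. In all three cases we therefore have $\slack(e)\le2\lb_e$ and $\lb_e\ge r_j/2\ge R_j$. If $i\ge1$, then $\slack(e)\le R_i$. By (I2) and Lemma~\ref{lem:cover}(c), the $K$ paths exist and have at most $H$ arcs each. They are arc-disjoint and avoid $e$.

We have $R_{i+1}\le2\lb_e$, either because $i$ is maximal or because $i+1=j$. By (I1), every arc $f$ on the paths has $\lb_f\le2\Lambda\rho R_{i+1}\le G\lb_e$. Its flow changes by $|\Delta_f|=x_e/K\le2\mu/(K\lb_e)$. Hence $\lb_f|\Delta_f|\le2G\mu/K$ and $\ell_f|\Delta_f|\le4G\mu/K\le\mu/2$. In particular, $x_f$ stays positive.

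The total change is a circulation, so we may replace costs by slacks when we compute the change in $\Psi$. By~\eqref{eq:centered}, $|\slack(f)+r_f-\ell_f|\le2\alpha\lb_f$. By~\eqref{eq:taylor}, the paths contribute at most
\[KH\Big(\frac{4\alpha G}{K}+\frac{16G^2}{K^2}\Big)=\frac1\Lambda .\]
The terms of $e$ itself equal $(\slack(e)+r_j)/\ell_e-1+\ln(\ell_e/r_j)$. For a new arc, this is $\slack(e)/r_j\le2/\Lambda$. For a removed arc, it is at least $\ln(\lb_e/r_j)-5\alpha$ by~\eqref{eq:centered}. So (U1) lowers $\Psi$ by at least $\ln2-5\alpha-1/\Lambda\ge1/2$, and (U2) raises it by at most $2/\Lambda+5\alpha+1/\Lambda\le4/\Lambda$.
\end{proof}

Next we count arcs. Every arrival at scale $j+1$ is an entry created at scale $j$, and there are $n$ arrivals at scale $1$. By Lemma~\ref{lem:cover}(b) and induction, the covers of scale $j$ that exist in a tower at any moment have had at most $\kappa^{j-1}n$ arrivals in total. This verifies the hypothesis $J<2^{\lambda-1}$. It also shows that the number of root arcs and live arcs never exceeds
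\[W=K(2+\kappa_*)n=nN^{o(1)} .\]
From now on, let $I$ and $E$ count the applications of (U3) and (U1) so far. Applying Lemma~\ref{lem:cover}(a) scale by scale in each tower gives
\begin{equation}\label{eq:recourse}
I\le\kappa_*(Kn+E).
\end{equation}
The same bound holds for the number of entries ever created at scales $1,\dots,S$.

\begin{lemma}\label{lem:budget}
Let $Y$ be the number of centering moves so far. At all times,
\begin{equation}\label{eq:budget}
\Psi+E/4+\eps^2Y\le3\lambda W\le N^2 .
\end{equation}
At the end of every phase, the network has at most $W$ arcs and $\sum_e(c_e+r_e)x_e\le\OPT+2\mu W$.
\end{lemma}
\begin{proof}
We prove both claims together by induction over the execution. Initially $\Psi\le4W$. By the second claim, halving $\mu$ raises the first part of~\eqref{eq:psi} by at most $2W$, and it lowers the second part. This happens at most $\lambda$ times. Each arc is added once and removed at most once. By Lemma~\ref{lem:reroute} and~\eqref{eq:recourse}, rules (U2) and (U3) have therefore raised $\Psi$ by at most $7I/\Lambda\le(Kn+E)/4$. Thus
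\[\Psi\le4W+2\lambda W+(Kn+E)/4-E/2-\eps^2Y,\]
which gives~\eqref{eq:budget}. Together with~\eqref{eq:recourse} and $\Psi\ge0$, this also maintains the hypotheses of Lemma~\ref{lem:center}.

Now let a phase end, and let $y$ be a witness. A live arc of scale $S$ would have $\ell_e\le3\Lambda N^{-4}$ by (I1), contrary to~\eqref{eq:minlen}. By Lemma~\ref{lem:cover}(c), no pair is closed at scale $S$. So (I2) shows that \emph{every} pair in $A\times B$ has positive slack, and weak duality gives
\[\sum_ad_ay(a)-\sum_bs_by(b)\le\OPT .\]
A retired arc that escapes (U2) has $\slack(e)\le(1+\alpha)\lb_e-r_e<0$, which is impossible. So only root arcs and live arcs remain, and there are at most $W$ of them. By~\eqref{eq:centered}, each satisfies $(\slack(e)+r_e)x_e\le2\mu$. Therefore
\[\sum_e(c_e+r_e)x_e=\sum_e(\slack(e)+r_e)x_e+\sum_ad_ay(a)-\sum_bs_by(b)\le2\mu W+\OPT .\qedhere\]
\end{proof}

After the last phase, the error is at most $4W/N^2\le n/N$, as required.

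{\bf Efficiency:} Since $\Psi\ge0$, the bound~\eqref{eq:budget} shows that $E$ and $Y$ are $nN^{o(1)}$. By~\eqref{eq:recourse}, so are the number of rule applications and the number of entries. In particular, every phase ends. A call to \textsc{Reroute} touches at most $KH+1$ arcs. By Lemma~\ref{lem:center}, the total time spent on the flow and the total number of refreshes are $nN^{o(1)}$. The candidates for (U1) and (U2), and the dirty entries, are kept in lists indexed by scale.

By Lemmas~\ref{lem:cover} and~\ref{lem:labels}, maintaining the covers and the labels of the closed blocks takes $nN^{o(1)}$ time. By Lemma~\ref{lem:cover}(d), each such label change and each refresh relabels at most $\kappa$ entries of open blocks. Each creation or relabeling of an open entry accounts for one nearest neighbor insertion, at most one deletion, and at most one query that cleans the entry. Every other query triggers (U3). The total number of nearest neighbor operations is thus $nN^{o(1)}$, which proves the first part of Theorem~\ref{thm}.

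For integer data, take $\delta=1/(2U)$. The resulting plan costs less than $\OPT+1$ and is supported on $n^{1+o(1)}$ pairs. The deterministic algorithm of~\cite{Det} finds an integral minimum-cost flow in $m^{1+o(1)}$ time on a network with $m$ arcs and polynomially bounded integer data. On this support it returns a plan whose cost is an integer below $\OPT+1$, and this plan is optimal. \qed

\section{Extensions and Conclusion}\label{sec:ext}
We have reduced optimal transport to an almost-linear number of nearest neighbor operations. We list some consequences for $C/\delta\le n^{\BigO(1)}$. Each algorithm is exact when the costs and masses are polynomially bounded integers.

{\bf Almost-linear memory:} Suppose that a cost can be evaluated in constant time. Answering each query by a linear scan gives $n^{2+o(1)}$ time with $n^{1+o(1)}$ words of memory. Running the algorithms of~\cite{CKLPPS,Det} on the complete bipartite graph takes quadratic memory.

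{\bf Quantum algorithms:} With quantum access to the costs and to the memory, minimum finding~\cite{DH} answers a query in $\BigOT(\sqrt n)$ time with high probability. This gives $n^{3/2+o(1)}$ total time. The exponent is optimal, since testing for a perfect bipartite matching needs $\Omega(n^{3/2})$ quantum queries~\cite{Zhang}. For matching, the same exponent was known for the number of queries~\cite{BBEMN}. Our bound covers the running time as well.

{\bf Geometric costs:} For Euclidean and squared Euclidean costs in the plane, $\Phi(n)$ is polylogarithmic in expectation~\cite{KMRSS}, so the expected time is $n^{1+o(1)}$. For squared Euclidean costs in $\mathbb{R}^d$ with $d$ fixed, a weighted query is a vertical ray shooting query in a convex polyhedron in $\mathbb{R}^{d+1}$. The structure of~\cite{AM} then gives total time $\BigO(n^{2-2/(\lceil d/2\rceil+1)+\gamma})$ for every $\gamma>0$.

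{\bf Bottleneck matching:} For points in the plane, let $c(a,b)$ be $0$ if $\|a-b\|\le t$ and $1$ otherwise. Store the points in a weight-balanced tree ordered by $\omega$, with a dynamic unweighted nearest neighbor structure~\cite{Chan} at each node. One descent finds the lightest point within distance $t$ of a query, and comparing it with the lightest point overall answers the query. So $\Phi(n)$ is polylogarithmic. For polynomially bounded integer coordinates, binary search on $t^2$ gives an exact bottleneck matching in $n^{1+o(1)}$ time. The best earlier bound that we know is $\BigO(n^{4/3+\gamma})$~\cite{CCCK}, which also covers real coordinates.

The subpolynomial factors in our bounds are very large, and we make no claim of practical efficiency. We conclude with two open questions:
\begin{itemize}
\item Can the running time be reduced to $n\,\Phi(n)\log^{\BigO(1)}(nC/\delta)$?
\item Can a bound like that of Theorem~\ref{thm} be reached with augmenting paths alone, as in~\cite{LMR}?
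\end{itemize}

\appendix
\gdef\thesection{Supplement \Alph{section}}

\section{Proof of Lemma~\ref{lem:root}}
\begin{proof}
Let $z$ be the total flow on the root arcs, and let $\sigma$ be the flow on the pair arcs. For a vertex $v$, let $t_v$ be the amount that $\sigma$ moves at $v$, minus the supply or demand of $v$. Flow conservation gives $\sum_v|t_v|\le z$. At each vertex in turn, reduce $\sigma$ until the supply or demand is not exceeded. The remaining mass is at least $1+\sum_{b\in B}t_b-\sum_v\max(t_v,0)\ge1-z$. Match the leftover supply to the leftover demand greedily. This uses at most $n$ further pairs and costs at most $z$, which was the cost of the root arcs.
\end{proof}

\section{Proof of Lemma~\ref{lem:center}}
We use the fully dynamic minimum-ratio cycle structure of~\cite[Section~3]{CKLMP}, together with the dynamic trees in which it stores the flow. Its guarantee is as follows. It keeps a graph of size at most $m$ with lengths $\ell'_e>0$ and gradients $g'_e$, and it has parameters $q,\Gamma,\theta>0$. All these numbers have $\log^{\BigO(1)}m$ bits. For some $\kappa_0=m^{o(1)}$, it deterministically supports the following operations in amortized time $m^{o(1)}$, plus $m^{o(1)}$ for each reported arc.
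\begin{itemize}
\item Insert an arc, delete an arc, or read the flow on an arc.
\item Either certify that $\sum_eg'_e\Delta_e\ge-q\sum_e\ell'_e|\Delta_e|$ for every circulation $\Delta$, or add to the flow a circulation $\Delta$ with $\sum_e\ell'_e|\Delta_e|\le\Gamma$ and $\sum_eg'_e\Delta_e\le-q\Gamma/\kappa_0$.
\end{itemize}
After adding a circulation, it reports a set of arcs. The set includes every arc whose flow has changed by more than $\theta/\ell'_e$ since the arc was inserted or last reported. Over $t$ circulations, at most $\kappa_0t\Gamma/\theta$ arcs are reported.

\begin{proof}
Let $q=\alpha/4$, $\eps=q/(16\kappa_0)$, $\Gamma=\eps\mu$ and $\theta=\eps\mu/2$. We rebuild the structure when $\mu$ changes. An arc is refreshed whenever it is reported or changed from outside. A refresh reads its flow, sets $\lb_e=\ell_e$, and reinserts the arc with rounded values $\ell'_e\in[\lb_e,2\lb_e]$ and $|g'_e-g_e|\le\eps\lb_e$. The flow at the time of the refresh is kept outside the structure as an offset.

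Between moves, each $x_e$ is within a factor $1\pm\eps/2$ of its value at the last refresh. Hence $|\ell_e-\lb_e|\le\eps\lb_e$, and $g'_e$ is within $2\eps\lb_e$ of $c_e+r_e-\ell_e$.

To center the flow, we repeat the second operation until it gives a certificate. Each added circulation is a move. It satisfies $\sum_e\ell_e|\Delta_e|\le2\Gamma\le\mu/2$, so by~\eqref{eq:taylor} it changes $\Psi$ by at most
\[\frac{-q\Gamma/\kappa_0+2\eps\Gamma}{\mu}+\frac{4\Gamma^2}{\mu^2}=-10\eps^2 .\]
The certificate says that there is no negative cycle when each arc is given weight $q\ell'_e+g'_e$ forwards and $q\ell'_e-g'_e$ backwards. Shortest path distances then give a $y$ with $|g'_e-(y(v)-y(u))|\le q\ell'_e$ for every arc $e$ from $u$ to $v$. This implies~\eqref{eq:centered}.

It remains to keep the numbers in range. The lengths are bounded below by~\eqref{eq:minlen}. Whenever a refresh finds $\ell_e>12\Lambda$, we double $x_e$ by pushing flow around a directed cycle that consists of $e$ and at most two root arcs. No length increases, and $\Psi$ changes by at most $(\Lambda+5)/\ell_e-\ln2\le-1/2$. We count this as a move too. So $\BigO(\log N)=\BigO(\log^2n)$ bits suffice for all numbers passed to the structure.
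\end{proof}

\section{Proof of Lemma~\ref{lem:cover}}
We use two known results. As usual, the volume of a vertex set is the sum of its degrees. A graph has conductance $\phi$ if every cut has at least $\phi$ times as many edges as the volume of its smaller side.

\emph{Decomposition}~\cite{CGLNPS,LS}. There is a $\phi_0=2^{-(\log\lambda)^{\BigO(1)}}$ such that any graph with $m\le2^{\BigO(\lambda)}$ edges can be split into pieces, deterministically in $mN^{o(1)}$ time, with two properties. At most $m/4$ edges join different pieces. Every piece $P$ has at least $\phi_0\min(\vol(T),\vol(P\setminus T))$ edges between $T$ and $P\setminus T$, for every $T\subseteq P$, where volumes are taken in the whole graph. This is the decomposition of~\cite{LS}, with the degrees as demands and with trade-off parameter $\log\lambda$.

\emph{Pruning}~\cite[Theorem~1.3]{SW}. In a graph of conductance $\phi$ under edge deletions, one can deterministically maintain a growing set of \emph{pruned} vertices. After $i$ deletions this set has volume at most $20i/\phi$, the graph induced on the other vertices has conductance $\phi/6$, and the time spent is $\BigO(i\lambda/\phi^2)$. The cited theorem allows a $\phi/10$ fraction of the edges to be deleted. Beyond that point we prune every vertex.

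\paragraph{Parameters.} We describe a structure of \emph{capacity} $m$, a power of two, that accepts at most $m$ arrivals. When a further vertex arrives, we retire all arcs and start again with capacity $2m$. Thus $m\le2J<2^\lambda$. Let
\begin{gather*}
p=2^{\lceil\lambda^{1/3}\rceil},\qquad k=2^{\lceil\lambda^{2/3}\rceil},\qquad L=\lceil2\lambda^{1/3}\rceil,\qquad M=8\lambda km,\qquad D=16\lambda kp,\\
\beta=\frac{\phi_0k}{4D},\qquad \phi=\frac{\beta^L}{LD(LD+2)} .
\end{gather*}
Note that $1/\beta=2^{\BigO(\lambda^{1/3})}$, and hence $1/\phi=2^{\BigO(\lambda^{2/3})}$.

\paragraph{Clusters, epochs and rounds.} The vertices that have arrived, including those that have departed, are partitioned into \emph{clusters}. Each cluster lies in $A$ or in $B$. A cluster $Q$ has a graph $X_Q$ whose edges are inserted arcs. The vertices of $X_Q$ are those of $Q$, together with \emph{auxiliary} copies of vertices of the other side. A new vertex forms a singleton cluster with no edges. We will show that every $X_Q$ has conductance $\phi$.

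The execution is divided into \emph{epochs}, and each epoch into \emph{rounds}. Every expiry counts as a \emph{loss}, and so do certain retirements described below. An epoch ends as soon as it has had more than $\phi m/(160p)$ losses. We then retire all arcs, make every cluster a singleton, and begin a new epoch with a new round. A round ends after $M$ insertions, and only then are clusters merged.

The graph $X_Q$ formally keeps its expired edges. In each round we run the pruning algorithm on it afresh, deleting the edges that have already expired and then those that expire during the round. Let $X_Q^\circ$ be the graph that remains. Its edges are live, and it has conductance $\phi/6$. By the bound on losses, at most $m/(8p)$ vertices are pruned in a round.

\paragraph{Within a round.} Each arc inserted in the round has one endpoint as its \emph{host} and the other as its \emph{guest}. While the arc is live, we say that its guest is a guest of the cluster of its host. Let $Z$ be the set of vertices that are pruned in their own cluster or that have hosted $D$ arcs in this round. The set $Z$ only grows during the round, and
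\[|Z|\le\frac m{8p}+\frac MD\le\frac mp .\]
A pair $(a,b)$ of present vertices is handled as follows.
\begin{itemize}
\item[(i)] If $b\notin Z$, the pair is closed when $a$ is a guest of the cluster of $b$. Otherwise it is open, and an arc inserted for it has host $b$.
\item[(ii)] If $b\in Z$ and $a\notin Z$, the same rule applies with $a$ and $b$ exchanged.
\item[(iii)] If $a,b\in Z$, the pair belongs to a \emph{child} structure of capacity $m/p$. A present vertex arrives there when it enters $Z$.
\end{itemize}
The child counts its own insertions and losses. If $m<p$, then $Z$ is empty and there is no child. At the end of the round, the child is destroyed, its arcs are retired, and all blocks and guest relations are discarded.

When a vertex is pruned, we retire the arcs of this round that it hosts. When a vertex departs, we do the same and count these retirements as losses. We also delete its entries and pass the departure on to the child.

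\paragraph{Blocks and anchors.} Each cluster $Q$ gives one closed block, between the present vertices of $Q\setminus Z$ and the present guests of $Q$. A guest is joined by a live arc to a vertex of $X_Q^\circ$, and this graph has diameter $\BigO(\lambda/\phi)$. This proves (c).

We describe the open blocks for case (i). Case (ii) is the same, with $A\setminus Z$ as the hosts and $B\cap Z$ as the possible guests. Give the clusters distinct numbers in $\{1,\dots,m\}$. For a present $a\in A$, delete from $\{1,\dots,m\}$ the numbers of the clusters of which $a$ is a guest. Split each maximal remaining interval into $\BigO(\lambda)$ dyadic intervals. Every dyadic interval defines an open block. One side consists of the vertices $a$ that received this interval. The other consists of the present $b\notin Z$ whose cluster number lies in it. These blocks partition the open pairs of case (i). Gaining or losing a guest relation changes $\BigO(\lambda)$ entries.

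An entry of $b$ is its own anchor. An entry of $a$ comes from a maximal interval. If that interval starts at $1$, the entry is its own anchor. Otherwise the interval directly follows the number of a cluster of which $a$ is a guest, and we anchor the entry at the host of the corresponding arc. That host is present, because departures retire hosted arcs. A vertex hosts at most $D$ arcs in a round, and the recursion has depth at most $\lambda^{2/3}$. So each vertex and each arc serves $\BigO(D\lambda^2)\le\kappa$ entries. This proves (d).

\paragraph{Merging.} Of the $M$ arcs of a round, at most $Dm/(8p)=M/4$ were retired by pruning and at most $M/4$ were losses. So at least $4\lambda km$ are live at the end of the round. No two of them have the same guest and the same host cluster. Group the clusters by size into at most $\lambda$ classes $[2^i,2^{i+1})$, and take a class that hosts at least $4km$ of these arcs.

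Among these arcs, repeatedly drop all arcs of a guest that has fewer than $k$ left, and all arcs of a cluster $Q$ that has fewer than $k|Q|$ left. At most $2km$ arcs are dropped, so at least $2km$ remain. Split each guest into auxiliary copies that each have between $k$ and $2k$ arcs. This gives a simple bipartite graph $\mathcal{Y}$ between clusters and auxiliary copies, and we decompose it into pieces.

We merge every piece that contains at least $k/2$ clusters. The new cluster is the union of these clusters. Its graph consists of their graphs, together with the copies and arcs inside the piece. Pieces are connected, so the new cluster lies in $A$ or in $B$. All other arcs of the round are retired.

The new cluster is at least $k/4$ times as large as each of its parts. A cluster built by $h$ nested merges therefore has at least $(k/4)^h$ vertices, and so $h\le L$. In particular, every vertex takes part in at most $L$ merges in an epoch, and every $X_Q$ has maximum degree at most $LD$.

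Call a copy \emph{good} if at least half of its edges stay inside its piece. The piece of a good copy is merged. The other copies carry at most half of the edges of $\mathcal{Y}$. So at least a quarter of the edges, that is, at least $km/2$ arcs, lie inside merged pieces. They have at least $km/(2D)=m/(32\lambda p)$ distinct hosts. It follows that an epoch has at most $32\lambda pL+1$ rounds.

\paragraph{Expansion.} Let $Q$ be a cluster built by at most $h$ nested merges. We claim that every vertex set $T$ of $X_Q$ satisfies
\begin{equation}\label{eq:exp}
|\partial T|\ge\beta^hk\nu,\qquad\text{where }\nu=\min(|Q\cap T|,|Q\setminus T|)
\end{equation}
and $\partial T$ is the set of edges leaving $T$. This is trivial for singletons. Let $Q$ be merged from $Q_1,Q_2,\dots$, and put $t=\sum_i\min(|Q_i\cap T|,|Q_i\setminus T|)$. By induction, the graphs $X_{Q_i}$ contribute at least $\beta^{h-1}kt$ edges to $\partial T$. This suffices if $t\ge\beta\nu$.

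Otherwise, move each $Q_i$ entirely to the side that holds its majority. This moves $t<\beta\nu\le\nu/2$ vertices and gives a cut of the piece. Each side has at least $\nu/2$ vertices of $Q$, and hence volume at least $k\nu/2$ in $\mathcal{Y}$. So at least $\phi_0k\nu/2$ arcs cross this cut. At most $Dt\le\phi_0k\nu/4$ of them have a host that was moved. The others lie in $\partial T$, and they number at least $\phi_0k\nu/4\ge\beta^hk\nu$. This proves~\eqref{eq:exp}.

Now let $T$ be the side of a cut that has $\nu$ vertices of $Q$. Every auxiliary copy in $T$ is adjacent to one of these vertices or is incident to $\partial T$. By~\eqref{eq:exp},
\[|T|\le(LD+1)\nu+|\partial T|\le(LD+2)\beta^{-L}|\partial T| .\]
Since $\vol(T)\le LD|T|$, we get $|\partial T|\ge\phi\vol(T)$. So $X_Q$ has conductance $\phi$.

\paragraph{Counting.} Apart from its child, a structure of capacity $m$ has at most $mLD+M$ live arcs, and its closed blocks receive at most $m+M$ entries in a round. Summing over the recursion proves (b).

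Apart from its children, an epoch of capacity $m$ makes $m2^{\BigO(\lambda^{2/3})}$ insertions, creates as many entries, and takes $mN^{o(1)}$ time. The total number of losses is $E'\le E+JD\lambda$. Let $C_i$ be the sum of the capacities of all epochs ever started at recursion depth $i$. An epoch starts because the capacity was doubled, because the parent began a round, or because the previous epoch had too many losses. Therefore
\[C_0\le4J+\frac{160p}{\phi}E',\qquad C_{i+1}\le\frac{32\lambda pL+1}{p}\,C_i+\frac{160p}{\phi}E' .\]
The coefficient of $C_i$ is at most $\lambda^2$, and the depth is at most $\lambda^{2/3}$. So the numbers of insertions and entries are $(J+E)2^{\BigO(\lambda^{2/3}\log\lambda)}\le\kappa(J+E)$. This proves (a). \qed

\section{Proof of Lemma~\ref{lem:labels}}
\begin{proof}
Let $\eta=2\alpha r$. At every request, each live arc $e$ from $u$ to $v$ satisfies $|g_e-(y(v)-y(u))|\le\eta$ for every witness $y$. We extend $y$ to auxiliary copies in the obvious way. We keep a value $\pi(v)$ on every vertex of each graph $X_Q^\circ$. A guest of $Q$ is labeled with the value of its host, plus or minus $g_e$ for its arc $e$.

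The \emph{error} of an edge $e$ of $X_Q^\circ$ from $u$ to $v$ is $\pi(v)-\pi(u)-g_e$. The \emph{energy} is the sum of the squared errors. At the first request of a round, we choose $\pi$ so that the edges of a breadth-first tree have error $0$. The diameter is $\BigO(\lambda/\phi)$, so every error has absolute value $\BigO(\eta\lambda/\phi)\le r$.

At each request we then perform Gauss--Seidel relaxation. Suppose that, for some vertex $v$, the value of $\pi(v)$ that minimizes the energy differs from the current value by more than $\eta$. Then we set $\pi(v)$ to that value, and we repeat until no such vertex remains. Each relaxation lowers the energy by at least $\eta^2$.

\emph{Accuracy.} When the relaxation stops, let $f=\pi-y$. At every vertex, $f$ is within $2\eta$ of its average over the neighbors. So $\|f-Pf\|_\infty\le\eta$, where $P$ is the lazy random walk on $X_Q^\circ$. It follows that $\|f-P^tf\|_\infty\le t\eta$ for all $t$. By Cheeger's inequality, there is a $t=\BigO(\lambda/\phi^2)$ for which any two rows of $P^t$ are at total variation distance at most $1/2$. Writing $\operatorname{osc}f=\max f-\min f$, we get
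\[\operatorname{osc}f\le2t\eta+\operatorname{osc}(P^tf)\le2t\eta+\tfrac12\operatorname{osc}f .\]
Thus $\operatorname{osc}f\le4t\eta$. Label differences in the block, guests included, have error at most $(4t+2)\eta\le\kappa\alpha r$. Every edge error has absolute value at most $(4t+1)\eta\le r$.

\emph{Work.} The initial energy is at most $r^2$ per edge. Between two requests, expiries and pruning only remove terms from the energy. A remaining edge has $0<\lb_e\le2r$ at both requests. If it was refreshed in between, then $g_e$ has changed by at most $2r$, and its term has grown by at most $9r^2$. So the number of relaxations is $\BigO(\alpha^{-2})$ per initial edge and per refresh. By the counting in the previous proof, the graphs $X_Q$ have $(J+E)N^{o(1)}$ edges when summed over all rounds.

We keep a queue of the vertices whose neighborhood has changed. Degrees are at most $LD$, and each vertex hosts at most $D$ guests in a round. So each relaxation, refresh or removed edge takes $N^{o(1)}$ time and changes $N^{o(1)}$ labels.
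\end{proof}

\end{document}
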